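# Replica Symmetry Breaking in Compositional Inference: a Parisi Formula for Factor Graphs with Noisy Haar Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the limiting free entropy of mismatched inference on factor graphs built from separable factors and independent Haar orthogonal matrices. The factors have compact state spaces, and each matrix is used once and is followed by Gaussian noise of positive variance. No convexity, high-temperature or replica symmetry assumption is made, and the graph may have loops. The limit is a variational formula with one potential per factor and per channel, minus one per variable, in which each overlap is replaced by a Parisi path. Noisy channels with bi-orthogonally invariant weights and no outlying singular values follow as limits. The main new tool is an exact inequality: on a finite set with a transitive symmetry group, a Gaussian free energy is concave in the invariant covariance.

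## 1 Introduction

Many high-dimensional inference problems are assembled from separable priors, activations and likelihoods, with large random matrices between them. Baker, Aubin, Krzakala and Zdeborová (2020) proposed that the free entropy should be assembled in the same way, from one potential for each module. Extending Reeves (2017), they derived such a formula heuristically for trees, assuming replica symmetry. They asked when overlaps are the right order parameters and what happens beyond trees. They also left open the replica symmetry breaking solution, which is expected when the student's model differs from the teacher's.

Rigorous work on such inference problems mostly concerns replica symmetric situations. With Gaussian weights, the Bayes-optimal free entropy is known for one layer (Barbier et al., 2019) and for several (Chen and Xia, 2021). With orthogonally invariant weights, Gerbelot et al. (2020) proved the prediction of Kabashima (2008) for convex one-layer estimation. Fan and Wu (2021) and Fan et al. (2026) treated the orthogonally invariant spin glass in replica symmetric regimes. Two recent preprints go beyond replica symmetry, for the orthogonally invariant Ising spin glass and the bi-orthogonally invariant spherical perceptron (OpenAI, 2026a,b). Each has a single matrix, a specific prior and no teacher.

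The obstacle to composition is that a channel couples two overlaps in a non-convex way, as in the bipartite spin glass. For non-convex Gaussian spin glasses, Mourrat (2021) proved one bound, and Chen and Mourrat (2025) related the limit to critical points of a functional. Chen, Issa and Mourrat (2025) identified the limit for centered Ising spins, using a convexity property of their one-body potential.

Here we solve the mismatched problem for general separable factors with compact state spaces, joined by noisy Haar channels. We show that the one-body property holds for *every* such factor once its empirical distribution is fixed. The cavity method then gives a lower bound. A matching upper bound comes from replacing the rows of each Haar matrix, a few at a time, by hierarchical fields.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their limits. The proofs are in the appendices.

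## 2 Free entropy with replica symmetry breaking

### 2.1 Model settings

**Student.** Fix a finite graph whose vertices $k$ are the factors. An edge $e$ has two ends $j=e1,e2$, a width $d_j=d_e\in\mathbb N$ and a noise variance $\Delta_e>0$. We write $\partial k$ for the set of ends attached to $k$.

Factor $k$ has $N$ sites. Site $i$ carries a spin $\sigma_{k,i}$ in a compact metric space with a reference probability $\mu_k$. It also carries a datum $y_{k,i}$ in a fixed Euclidean space, which collects the observations and the teacher's variables. An end $j\in\partial k$ carries the vector
$$x_j=(\phi_j(\sigma_{k,i},y_{k,i}))_{i\le N}\in\mathbb R^{d_jN}.$$
The partition function is
$$Z_N=\int\prod_{k,i}\mu_k(d\sigma_{k,i})\,e^{U_k(\sigma_{k,i},y_{k,i})}\prod_e\exp\Big(-\frac{|x_{e2}-O_ex_{e1}|^2}{2\Delta_e}\Big).\tag{1}$$

**Assumptions.**

* **(A1)** $U_k$ and $\phi_j$ are continuous, and $|U_k|+|\phi_j|^2\le C(1+|y|^2)$.
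* **(A2)** The empirical law of $(y_{k,i})_i$ converges in probability to a law $\lambda_k$, in the Wasserstein-2 distance.
* **(A3)** Given the data, the orthogonal matrices $O_e$ are independent. Each is Haar conditioned on $O_ex^{(0)}_{e1}=x^{(0)}_{e2}$, where $x_j^{(0)}=(\psi_j(y_{k,i}))_i$ and $\psi_j$ is linear. We normalize $\lambda_k(|\psi_j|^2)=d_j$. We also allow $\psi_{e1}=\psi_{e2}=0$, which gives an unconditioned matrix.

A teacher that applies each Haar matrix once satisfies (A3). Its factors need not resemble those of the student.

**Types.** A type $\nu=(\nu_k)$ is a family of laws of $(\sigma,y)$ with $y$-marginals $\lambda_k$. It determines
$$m_j=\frac{\nu_k(\phi_j\cdot\psi_j)}{d_j},\quad \tau_j=\frac{\nu_k(|\phi_j|^2)}{d_j}-m_j^2,\quad \bar\phi_j=\frac{\phi_j-m_j\psi_j}{\sqrt{\tau_j}},\quad \beta_e=\frac{\sqrt{\tau_{e1}\tau_{e2}}}{\Delta_e}.$$
Edges with $\beta_e=0$ are omitted from the potentials below.

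### 2.2 Potentials

A *cascade* is a sequence $0=\zeta_0<\zeta_1<\dots<\zeta_r<\zeta_{r+1}=1$. A *path* on $\zeta$ is a nondecreasing function $p$ equal to $p_l$ on $[\zeta_l,\zeta_{l+1})$, with $p_0=0$. An *overlap path* is a path $q$ with $q_r<1$. We put $(p|q)=\frac12\int_0^1pq$, summed over the two ends when $p$ and $q$ are pairs.

Given paths $p_j$, let $z_j=\sum_l\sqrt{p_{j,l}-p_{j,l-1}}\,g_{j,l}$, with independent standard Gaussian vectors $g_{j,l}$. For a function $X(z)$, define $\Phi_p(X)=X_0$ by
$$X_r=X,\qquad X_{l-1}=\zeta_l^{-1}\ln\mathbb E_{g_{\cdot,l}}e^{\zeta_lX_l}.$$

**Factor potential.** With $u$ ranging over bounded measurable functions,
$$A_k[\nu_k,p]=\inf_u\Big\{\int\lambda_k(dy)\,\Phi_p\Big(\ln\!\int\!\mu_k(d\sigma)\,e^{u+\sum_{j\in\partial k}z_j\cdot\bar\phi_j}\Big)-\nu_k(u)\Big\}-\sum_{j\in\partial k}\frac{d_jp_{j,r}}2,$$
$$A_k^*[\nu,q]=\max_p\Big\{A_k[\nu_k,p]+\sum_{j\in\partial k}d_j(p_j|q_j)\Big\}.$$
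The maximum is over paths on $\zeta$ with $p_j\le\beta_e^2$, where $e$ is the edge of $j$.

**Variable potential.** For a sequence $f_1,\dots,f_{r+1}$, set
$$\operatorname{Tr}f=f_{r+1}+\sum_{l=1}^r\frac{f_l-f_{l+1}}{\zeta_l}.$$
Operations on sequences act term by term. A path $q$ with self-overlap $\tau>q_r$ has the *susceptibility* $\chi$ given by
$$\chi_{r+1}=\tau-q_r,\qquad \chi_l-\chi_{l+1}=\zeta_l(q_l-q_{l-1}).$$
Thus $\operatorname{Tr}\chi=\tau$. For overlap paths we take $\tau=1$. The variable potential is the Crisanti–Sommers entropy
$$A_\circ^*[q]=\tfrac12\operatorname{Tr}\ln\chi.$$

**Channel potential.** A *precision* for a path $c$ is a positive sequence $a$ with $a_{l+1}-a_l=\zeta_l(c_l-c_{l-1})$. For pairs $c=(c_1,c_2)$ and $q=(q_1,q_2)$, let
$$A_\beta[c]=\tfrac12\min\operatorname{Tr}\{a_1+a_2-2-\ln(a_1a_2-\beta^2)\},\qquad A^*_\beta[q]=\max_c\{A_\beta[c]+(c|q)\}.$$
The minimum is over precisions $a_i$ for $c_i$ with $a_1a_2>\beta^2$. A channel and its two variables contribute
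$$E_\beta[q]=A_\beta^*[q]-A_\circ^*[q_1]-A_\circ^*[q_2].$$

### 2.3 Main results

**Theorem 1 (Parisi formula).** *Consider the model (1), with compact spin spaces and all $\Delta_e>0$. Under (A1)–(A3), $N^{-1}\ln Z_N$ converges in probability to*
$$\bar A=\sup_\nu\Big\{\sum_k\nu_k(U_k)-\sum_ed_e\frac{\tau_{e1}+\tau_{e2}+(m_{e1}-m_{e2})^2}{2\Delta_e}+P(\nu)\Big\},\tag2$$
*where*
$$P(\nu)=\inf_{\zeta,q}\Big\{\sum_kA_k^*[\nu,q]+\sum_ed_eA^*_{\beta_e}[q_{e1},q_{e2}]-\sum_jd_jA_\circ^*[q_j]\Big\}.\tag3$$
*The infimum is over cascades and over one overlap path $q_j$ for each end.*

Equation (3) has the form of the tree decomposition of Baker et al., with variables that have two neighbors. Their Gaussian fields correspond to $r=1$ and $\zeta_1\to0$. The order of the optimizations matters: quantities involving one replica are maximized, and overlaps between replicas are minimized.

The lower bound rests on the following statement, which is exact at finite size.

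**Proposition 2 (Concavity).** *Let a group act transitively on a finite set $\Sigma$.*

1. *For centered Gaussian processes $H$ with invariant covariance, $\mathbb E\ln\sum_\sigma e^{H_\sigma}$ is concave in the covariance.*
2. *If the kernels $x_j(\sigma)\cdot x_j(\sigma')$ are invariant, then $p\mapsto\Phi_p\big(\ln\sum_\sigma e^{\sum_jz_j\cdot x_j(\sigma)}\big)$ is concave.*

The configurations of a fixed type form one orbit under permutations of sites. This is why types appear in (2).

## 3 Examples

**Orthogonally invariant weights.** Replace some matrices in (1) by $W=VSU$, of size $d'N\times dN$. Here $S$ is deterministic and rectangular diagonal. We assume that its empirical singular value law has a compactly supported limit, and that the largest distance of a singular value to that support tends to zero.

Represent $W$ by a new factor with a uniform spin $w\in[-\Lambda,\Lambda]^{dN}$ and end vectors $w$ and $Sw$. Attach it through $U$ with noise $\Delta'$, and through $V$ with the original noise. Its data are the entries of $S$ and the teacher's two intermediate vectors. Give it the constant potential $d\ln(2\Lambda/\sqrt{2\pi\Delta'})$. Let $\bar A_{\Delta',\Lambda}$ be the value of (2) for the enlarged graph.

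**Corollary 3.** *If the enlarged graph satisfies (A1)–(A3), then for the original model*
$$N^{-1}\ln Z_N\to\lim_{\Delta'\to0}\lim_{\Lambda\to\infty}\bar A_{\Delta',\Lambda}\quad\text{in probability.}$$

**Mismatched regression.** Take one prior factor, and one factor with a trivial spin and $x_2=y$. This gives the Gaussian linear model with bi-orthogonally invariant design, for any compactly supported student prior and any positive postulated noise.

**Multi-layer networks.** For a hidden layer, let the spin consist of a pre-activation, confined to a compact interval, and any internal noise of the unit. Its two features are the pre-activation and the output of a continuous activation. This covers multi-layer and tree networks of generalized linear models with noisy linear channels. Skip connections with their own matrices create loops, which are allowed.

## 4 Discussion

**Order parameters.** In the class (1), one type per factor and one overlap path per variable determine the free entropy. Loops need no correction term.

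**Restrictions.** We do not treat noiseless channels, unbounded student spins, or a matrix used on several edges. Dimension ratios are rational. We also do not determine where the infimum in (3) is replica symmetric.

## A Proof of Proposition 2

Let $g$ have a smooth density $e^{-V}$ on $\mathbb R^D$ with $\nabla^2V\succeq I$. Given finitely many vectors $a_\sigma$, write $\langle\cdot\rangle$ and $\operatorname{Var}$ for the mean and variance under $\pi_\sigma(g)\propto e^{a_\sigma\cdot g}$. The variance of a vector is summed over coordinates.

**Lemma 4.** *For linear functions $Y_\sigma(g)$,*
$$\min_{f\in\mathbb R^\Sigma}\mathbb E\operatorname{Var}(Y-f)\le\mathbb E\operatorname{Var}(\nabla Y).$$

This is a Poincaré inequality with a matrix weight, in the spirit of Raufi (2013) and Cordero-Erausquin (2019).

*Proof.* We work with families $Y_\sigma(g)$ modulo functions of $g$ alone, with norm $\|Y\|^2=\mathbb E\operatorname{Var}Y$. Write $\pi_\sigma e^{-V}=e^{-V_\sigma}$, $\bar a=a-\langle a\rangle$ and $M=\langle\bar a\bar a^\top\rangle$. Then $\nabla^2V_\sigma\succeq I+M$.

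For a smooth compactly supported family $\varphi$, put
$$w_\sigma=\nabla\varphi_\sigma-\langle\nabla\varphi\rangle,\qquad(\mathcal L\varphi)_\sigma=-\operatorname{div}w_\sigma+\nabla V_\sigma\cdot w_\sigma.$$
Integration by parts gives $\mathbb E\langle Y\mathcal L\varphi\rangle=\mathbb E\langle\nabla Y\cdot w\rangle$, and in particular $\langle\mathcal L\varphi\rangle=0$. Bochner's identity, applied for each $\sigma$, gives
$$\|\mathcal L\varphi\|^2\ge\mathbb E\Big\langle\sum_{s,t}\partial_sw_t\,\partial_tw_s+|w|^2+w^\top Mw\Big\rangle.$$
Now $\partial_sw_t=\partial_{st}\varphi-\langle\partial_{st}\varphi\rangle-\langle\bar a_sw_t\rangle$. With a prime denoting an independent replica, it follows that
$$\Big\langle\sum_{s,t}\partial_sw_t\,\partial_tw_s\Big\rangle\ge\langle(\bar a\cdot w')(\bar a'\cdot w)\rangle\ge-\langle(\bar a'\cdot w)^2\rangle=-\langle w^\top Mw\rangle.$$
Hence $\mathbb E\langle|w|^2\rangle\le\|\mathcal L\varphi\|^2$, and so
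$$\mathbb E\langle Y\mathcal L\varphi\rangle\le(\mathbb E\operatorname{Var}\nabla Y)^{1/2}\,\|\mathcal L\varphi\|.$$

It remains to show that only the families $f\in\mathbb R^\Sigma$ are orthogonal to the range of $\mathcal L$. An orthogonal family $h$ solves the elliptic system $\mathcal Lh=0$, so it is smooth. Testing against $\kappa^2h$, for a cutoff $\kappa(g)$, gives
$$\mathbb E\,\kappa^2\operatorname{Var}\nabla h\le4\,\mathbb E\,|\nabla\kappa|^2\operatorname{Var}h.$$
Letting $\kappa\uparrow1$ shows that every $h_\sigma-h_{\sigma'}$ is constant. ∎

*Proof of Proposition 2.* Let $H=\sqrt{1-t}\,H^0+\sqrt t\,H^1$, with independent $H^0,H^1$. Put $F(t)=\mathbb E\ln\sum e^H$ and $Y=\partial_tH$. Gaussian integration by parts gives $\mathbb E\langle\partial_t^2H\rangle=-\mathbb E\operatorname{Var}\nabla Y$. Therefore
$$F''(t)=\mathbb E\operatorname{Var}Y-\mathbb E\operatorname{Var}\nabla Y.$$
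The function $f\mapsto\mathbb E\operatorname{Var}(Y-f)$ is convex and invariant. By transitivity, it is minimized at a constant $f$. Lemma 4 then gives $F''\le0$.

For part 2, let $\alpha$ range over the leaves of a finite tree of depth $r$, with constant branching at each depth. Attach independent Gumbel variables $G$ to its vertices. Apply the same argument on the pairs $(\sigma,\alpha)$, with energy
$$\sum_l G_{\alpha|l}/\zeta_l+\sum_jz_{j,\alpha}\cdot x_j(\sigma),\qquad\mathbb E z_{j,\alpha}z_{j,\alpha'}^\top=p_{j,\alpha\wedge\alpha'}I.$$
The Gaussian covariance is linear in $p$. The group, enlarged by the automorphisms of the tree, is transitive.

To meet the hypothesis of Lemma 4, multiply the log-concave Gumbel density by $e^{-\epsilon G^2}$ and rescale these coordinates. This does not affect $\nabla Y$. Let $\epsilon\to0$, and then let the branching numbers tend to infinity from the leaves upwards. The normalized weights converge to Ruelle's cascade, whose free energy is $\Phi_p$ (Appendix B.1). Concavity passes to the limit. ∎

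## B Gaussian modules

### B.1 Cascades

We use the following facts (Bolthausen and Sznitman, 1998; Panchenko, 2013). Let $(\omega_\alpha)$ be Ruelle's cascade with parameters $\zeta$. Let $X_\alpha$ be a function of independent marks along the branch to $\alpha$.

* The mean of $\ln\sum\omega_\alpha e^{X_\alpha}$ is given by the recursion $\Phi$, and its variance is at most $C(\zeta)$.
* After tilting by $e^X$ and relabeling, the weights again form a cascade. They are independent of the marks, whose transition densities are multiplied by $e^{\zeta_l(X_l-X_{l-1})}$.

So $\Phi$ is additive over independent groups of marks, and $\alpha\wedge\alpha'=l$ always has probability $\zeta_{l+1}-\zeta_l$. Mean overlaps given $\alpha\wedge\alpha'=l$ are nondecreasing in $l$. For $|x|^2=n$, they are minus the gradient of $n^{-1}\Phi_p(\ln\int e^{z\cdot x})-p_r/2$ in the pairing $(\cdot|\cdot)$.

A *Gaussian cascade* with path $\theta$ and self-overlap $\bar\theta>\theta_r$ is a field of covariance $\theta_{\alpha\wedge\alpha'}$ plus an $\mathcal N(0,\bar\theta-\theta_r)$ variable that belongs to the configuration. For independent Gaussian cascades $\xi$ and a weight $w(\xi)$, we write $\Psi(\theta;w)=\mathbb E\ln\langle w\rangle$.

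Give $\xi\in\mathbb R^D$ the Lebesgue weight $e^{z\cdot\xi-\xi^\top M\xi/2}$, where $z_i$ has path $c_i$. Put
$$M_{r+1}=M,\qquad M_l=M_{l+1}-\zeta_l\operatorname{diag}(c_{i,l}-c_{i,l-1}).$$
Suppose $M_1\succ0$. Gaussian integration, level by level, gives the log-partition $-\frac12\operatorname{Tr}\ln\det(M_l/2\pi)$. It also shows that under the Gibbs measure $\xi$ is a Gaussian cascade with susceptibility $M_l^{-1}$.

Every Gaussian cascade arises in this way. Quadratic weights and further fields therefore act by adding precisions. Finally, summation by parts gives
$$\operatorname{Tr}(a\chi)=\tau\operatorname{Tr}a+2(c|q),\qquad\operatorname{Tr}(\chi\chi')=\tau\tau'-2(q|q').\tag4$$

### B.2 The channel

Let $A_\circ[c]=\frac12\min\operatorname{Tr}(a-1-\ln a)$, over precisions for $c$. The objectives defining $A_\circ$ and $A_\beta$ are strictly convex and coercive log-Laplace transforms. Their minimizers are characterized by unit self-overlaps.

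By (4), the gradient of either potential is $-\hat q$, where $\hat q$ is the Gibbs overlap. Moreover $A_\circ[c]+(c|\hat q)=A^*_\circ[\hat q]$. Since $\partial_\beta A_\beta=\mathbb E\langle\xi_1\xi_2\rangle$, the potential $A_\beta$ is 1-Lipschitz in $\beta$.

Both potentials are concave in $c$. Indeed, fix the precisions at level 1. The other levels are then affine in $c$ and have negative coefficients in $\operatorname{Tr}$. So the objective is concave, and so is its minimum over level 1.

The maximum defining $A_\beta^*$ is attained, because $A_\circ[c]\le A_\circ^*[q']-(c|q')$ for every $q'$. It does not change when the cascade is refined, since a coarse maximizer satisfies the first-order conditions on the finer cascade.

Let $\mathcal P$ denote the set of pairs of paths bounded by $\beta^2$.

**Lemma 5.** *For pairs of overlap paths $q,q'$ on one cascade, there is $p\in\mathcal P$ with*
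$$E_\beta[q']-E_\beta[q]=-(p\,|\,q'-q).$$

*Proof.* We integrate along the segment from $q$ to $q'$. Let $c$ be a maximizer in $A_\beta^*[q]$. Fix one end, drop its index, and let $s=\nabla A_\circ^*[q]$. It suffices to show that $s-c$ is a path bounded by $\beta^2$.

Put $Q_l=\int_{\zeta_l}^1q$ and
$$\chi(t)=\min_{1\le l\le r+1}(1-\zeta_lt-Q_l).$$
The $l$-th line is active exactly on $[q_{l-1},q_l]$, and $s_l=\int_0^{q_l}\chi(t)^{-2}dt$. Use hats for the same objects at the Gibbs overlap $\hat q$.

Let $a,a'$ be the optimal precisions of this end and of the other. Then $1/\hat\chi=a-\beta^2/a'$. Hence $\hat s-c$ is $\beta^2$ times the path with susceptibility $1/a'$. That path is bounded by $\operatorname{Tr}(1/a')\le\operatorname{Tr}\hat\chi'=1$, because $\hat\chi'-1/a'$ is nonnegative and nonincreasing.

Optimality of $c$ gives $\hat Q_l\ge Q_l$, with equality if $c_l>c_{l-1}$. So $\hat\chi(t)\le\chi(t)$ and $\hat q_r\ge q_r$. This yields $s_r-c_r\le\hat s_r-c_r\le\beta^2$.

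If $c_l>c_{l-1}$, then $\chi$ and $\hat\chi$ share their $l$-th line. They therefore agree on $[\hat q_{l-1},\hat q_l]$, and this interval lies in $[q_{l-1},q_l]$. Thus
$$s_l-s_{l-1}\ge\hat s_l-\hat s_{l-1}\ge c_l-c_{l-1}.$$
If $c_l=c_{l-1}$, the outer inequality is trivial. ∎

**Lemma 6.** *Let two Gaussian cascades $\theta_i$ have susceptibilities $1/a_i$, with $a_1a_2>\beta^2$. Tilt them by $e^{\beta\xi_1\xi_2}$, and let $\tau_i,q_i$ be the resulting self-overlaps and overlaps. Then*
$$E_{\beta\sqrt{\tau_1\tau_2}}[q_1/\tau_1,q_2/\tau_2]=\beta^2\sum_{i=1,2}\Big(\frac{\bar\theta_{3-i}\tau_i}2-(\theta_{3-i}|q_i)\Big)-\Psi(\theta;e^{\beta\xi_1\xi_2}).$$

*Proof.* By scaling, assume $\tau_i=1$. Let $c_i$ be the path of the precision $a_i$. Then $(a_1,a_2)$ is the minimizer in $A_\beta[c]$, and by concavity $A_\beta^*[q]=A_\beta[c]+(c|q)$.

We have $\chi_i=a_{3-i}/(a_1a_2-\beta^2)$ and $\Psi=-\frac12\operatorname{Tr}\ln(1-\beta^2/(a_1a_2))$. So (4) gives
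$$E_\beta[q]=\operatorname{Tr}\frac{\beta^2}{a_1a_2-\beta^2}-\Psi.$$
The trace equals $\beta^2\operatorname{Tr}(\chi_i/a_{3-i})$ for either $i$. Apply (4) again and average over $i$. ∎

### B.3 Replacing rows by fields

Let $K=\beta+\beta^2$. For a block of rows $\xi_1,\xi_2\in\mathbb R^b$, and for a single row $\xi\in\mathbb R$, define
$$w_{\rm ch}=\exp\Big(\beta\xi_1\cdot\xi_2-K\sum_i\big||\xi_i|^2-b\big|\Big),$$
$$w_p=\exp\Big(z_\alpha\xi-\frac{p_r-\int p}2\,\xi^2-\frac12\int p\Big),\qquad w_p^\Lambda=w_p\,e^{-(2\beta^2+1)(\xi^2-\Lambda)_+}.$$
Here $z$ is a fresh field with path $p$. If $\theta$ has susceptibility $1/a$, then
$$\Psi(\theta;w_p)=-\tfrac12\operatorname{Tr}\ln(1+h/a)-\tfrac12\textstyle\int p,\qquad h_l=\sum_{t<l}\zeta_t(p_t-p_{t-1}).\tag5$$
Since $h_1=0$, this is concave in $p$.

For $p\le\beta^2$, the tilted $\xi$ is Gaussian with variance at most $\bar\theta+\beta^2\bar\theta^2$. So for bounded $\bar\theta$, (5) is uniformly Lipschitz in $p$. By Jensen's inequality, $\Psi(\theta;w^\Lambda_p)$ increases to it uniformly as $\Lambda\to\infty$.

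**Lemma 7.** *Fix a pair $q$ on $\zeta$. For any Gaussian cascades $\theta_1,\theta_2$ on a refinement of $\zeta$, there is $p\in\mathcal P$, on $\zeta$ itself, such that*
$$b^{-1}\Psi(\theta;w_{\rm ch})\le\sum_i\Psi(\theta_i;w_{p_i})+(p|q)+E_\beta[q].$$

*Proof.* Let $\theta_i$ have susceptibility $1/a_i$, and let $c_i$ be the path of the precision $a_i$. For $|\gamma_i|\le2K$,
$$w_{\rm ch}\le\exp\Big(\beta\xi_1\cdot\xi_2-\sum_i\gamma_i(|\xi_i|^2-b)/2\Big).$$
Minimize the resulting Gaussian bound over $\gamma$. At the minimum, the tilted self-overlaps $t_i$ satisfy $\gamma_i(t_i-1)=2K|t_i-1|$.

Put $\tilde c_i=t_ic_i$ and $D_i=\frac12\operatorname{Tr}(t_ia_i-1-\ln(t_ia_i))$. Rescaling to unit self-overlap gives
$$b^{-1}\Psi(\theta;w_{\rm ch})\le A_{\beta\sqrt{t_1t_2}}[\tilde c]-\sum_i\big(D_i+K|t_i-1|\big).$$
Next use the trial precision $t_i(a_i+h)$ in $A_\circ[\tilde c_i+t_ip_i]$, and note that $\operatorname{Tr}h=-\int p_i$. This gives
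$$\Psi(\theta_i;w_{p_i})\ge A_\circ[\tilde c_i+p_i]-D_i-\beta^2|t_i-1|.$$
By the choice of $K$, it remains to find $p$ with
$$A_\beta[\tilde c]-\sum_iA_\circ[\tilde c_i+p_i]\le E_\beta[q]+(p|q).\tag6$$

Let $p$ maximize $\sum_iA_\circ[\tilde c_i+p_i]+(p|q)$ over the elements of $\mathcal P$ on $\zeta$. Let $q_i'$ be the overlap at $\tilde c_i+p_i$. The left side of (6) is at most
$$E_\beta[q']+(p|q')=E_\beta[q]-(\tilde p\,|\,q'-q)+(p|q'),$$
with $\tilde p$ from Lemma 5.

Average $\tilde p$ over each step of $\zeta$, and set it to zero on the first step. Call the result $p^\circ$. Chebyshev's inequality for monotone functions, followed by the optimality of $p$, gives
$$(\tilde p\,|\,q'-q)\ge(p^\circ|\,q'-q)\ge(p\,|\,q'-q).$$
This proves (6). ∎

## C Cavity fields

### C.1 The problem at fixed type

In Appendices C to E, spins and data take finitely many values and $\nu$ is rational. The size $N$ is a multiple of its denominator, and $\Sigma_N$ is the set of configurations of type $\nu$. We use the features $\bar\phi_j$, so $|x_j|^2=d_jN$. The matrices are unconditioned.

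**Proposition 8.** *In this setting,*
$$\frac1N\,\mathbb E\ln\int_{\Sigma_N}e^{\sum_e\beta_ex_{e2}\cdot O_ex_{e1}}d\mu\to P(\nu).$$

The corresponding one-body potential is
$$A^{(n)}[p]=\frac1n\Phi_p\Big(\ln\int_{\Sigma_n}e^{\sum_jz_j\cdot x_j}d\mu\Big)-\sum_j\frac{d_jp_{j,r}}2.$$
It is concave in $p$ by Proposition 2.

It converges to $\sum_kA_k[\nu_k,p]$, as in Panchenko (2018). Indeed, concatenation is superadditive, so the limit exists and is concave in $\nu$. It is continuous in $\nu$, since uniform configurations of nearby types can be coupled to differ at few sites. Summing over the polynomially many types with weight $e^{n\sum\nu_k(u_k)}$ gives the unconstrained single-site potential. Biconjugation identifies the limit.

The convergence is uniform over bounded paths and over cascades, because all these functions are uniformly Lipschitz in $L^1$.

### C.2 Perturbation

Each system below carries finitely many vectors $v_i(\sigma)$ of norm at most 1. For a system of size of order $N$, put $\varrho=N^{2/3}$ and add $\sum_mt_mH_m$ to the energy. The list $(H_m)$ contains:

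* the terms $4^{-m}\varrho|v_i|^2$;
* for each monomial in the overlaps $v_i(\sigma)\cdot v_i(\sigma')$, an independent Gaussian field whose covariance is $4^{-m}\varrho$ times that monomial. The index $m$ is at least its degree.

Let $F(t)=\mathbb E\ln Z$. Following Mourrat (2021), define
$$\hat F=\max_{t\in[0,2]^{\mathbb N}}\Big\{F(t)-10\varrho\sum_m4^{-m}(t_m-1)^2\Big\}.$$
This differs from the unperturbed value by $O(\varrho)$. Any maximizer has $|t_m-1|\le1/5$.

All our systems satisfy $\mathbb E|\ln Z-F|=O(\sqrt N)$. The Gaussian energies have variance $O(N)$, and the cascade contributes $O(1)$. The conditional mean given the rotations is $O(N)$-Lipschitz in them, and $SO(N)$ has Poincaré constant $O(1/N)$. Determinants do not matter, because a random reflection changes $F$ by $O(1)$, by Jensen's inequality.

**Lemma 9.** *Suppose $t$ attains $\hat F$ up to $o(\varrho)$, with $|t_m-1|\le1/5$. Along a subsequence, the self-overlaps $|v_i|^2$ converge to constants. There are also nondecreasing functions $\theta_i$ on $[0,1]$ with the following property. The overlap array has the same limit law as the cascade arrays $(\theta^\kappa_{i,\alpha\wedge\alpha'})$, for any paths $\theta_i^\kappa\to\theta_i$ in $L^1$.*

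*Proof.* Let $a$ be the $t_m$-derivative of the penalty. Near-maximality and concentration give
$$\ln\langle e^{\pm\epsilon(H_m-a)}\rangle\le C\epsilon^2\varrho+o_{L^1}(\varrho).$$
Hence $\mathbb E\langle|H_m-a|\rangle=o(\varrho)$. This concentrates the self-overlaps. Gaussian integration by parts then gives the Ghirlanda–Guerra identities for all monomials.

By Panchenko (2013, 2015), these identities make each overlap a nondecreasing Lipschitz function of their sum. They also make the array of sums the limit of the cascade arrays with converging marginals. ∎

A *reservoir* is a vector $\eta_j(\sigma)$ with $L+O(1)$ coordinates, where $L\gg\varrho$. The law of the system must be invariant under separate rotations of the reservoirs. We include $\eta_j/\sqrt{L+|\eta_j|^2}$ among the $v_i$.

Suppose $|\eta_j|^2/L$ has a finite limit. By rotation invariance and Lemma 9, finitely many coordinates of the reservoirs then have the same limit law as independent Gaussian cascades $\theta_j^\kappa$. We call these cascades the *approximants*.

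### C.3 Changing a system

A cavity step alters the vectors $v_i$ slightly. Suppose that, for any two configurations, the inner products among their old and new vectors differ by at most $(\Xi(\sigma)+\Xi(\sigma'))/L$. Let $\delta H$ be the change in the perturbation. One Gaussian integration by parts gives, under the old or the new Gibbs measure,
$$\mathbb E\langle\delta H\tanh\delta H\rangle\le C(\varrho/L)\,\mathbb E\langle\Xi\rangle.\tag7$$
So $\mathbb E\langle|\delta H|\rangle\to0$ whenever $\mathbb E\langle\Xi\rangle$ is bounded.

For deleting coordinates $\xi$ from a reservoir, we can take $\Xi=C|\xi|^2/(1+|\eta|^2/L)$. Its mean under the old measure is bounded, by rotation invariance.

We also use the following *tilting principle*. Let $G'\propto w(\xi)e^{\delta H}G$, with $w$ continuous and positive. Suppose that:

* the replica arrays under $G$ converge in law;
* $\delta H\to0$ in probability under both measures;
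* $\xi$ is tight under $G'$.

Then the normalizing constant and the arrays under $G'$ converge in law. Their limit depends only on $w$ and on the limit under $G$. To see this, cut $w$ off to a compact set and take moments of the Gibbs averages. Tightness then removes the cutoff.

## D Upper bound in Proposition 8

Adaptive choices of a comparison field give upper bounds in Mourrat (2021) and Camilli et al. (2026). Here the choice is made for each block of rows.

Fix $\zeta$, $q$, $\delta>0$ and $b$. For each edge, choose a uniform orthonormal basis $(u_\mu)$ and put
$$\xi_{1\mu}=u_\mu\cdot x_{e1},\qquad\xi_{2\mu}=O_eu_\mu\cdot x_{e2}.$$
The bases $(u_\mu)$ and $(O_eu_\mu)$ are independent. Leave $L\approx\delta N$ rows without weight, as reservoirs. Group the other rows into blocks of size $b$, each with weight $w_{\rm ch}$.

The original Gibbs measure is independent of $(u_\mu)$. By Jensen's inequality, this modification lowers $F$ by at most $C(\delta+b^{-1/2})N$.

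Now adjoin a cascade $\zeta$. Perturb the system, using the reservoir overlaps and $(\alpha\wedge\alpha')/r$.

**Step 1: one replacement.** Consider any system made of blocks $w_{\rm ch}$ and rows $w_p^\Lambda$ with $p\le\beta^2$. Single out a bounded number of its rows $\xi$, with total weight $w$. Let $F_0$ refer to the system in which $w$ is removed and these rows join the reservoirs.

In the weighted system, $\mathbb E\langle\ln w\rangle\le C-c\,\mathbb E\langle|\xi|^2\rangle$ for some $c>0$. For field rows this uses $\mathbb E\langle z_\alpha\xi\rangle\le2\beta^2\mathbb E\langle\xi^2\rangle$. Jensen's inequality in both directions, together with (7), gives
$$-C\le F-F_0\le C-\tfrac c2\,\mathbb E\langle|\xi|^2\rangle,\tag8$$
uniformly in $t$.

So $\xi$ is tight, and a maximizer $t$ for $\hat F$ satisfies the hypothesis of Lemma 9 for $F_0$. Also $|\eta|^2/L\le C/\delta$. Furthermore,
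$$\langle\ln w+\delta H\rangle_0\le\ln(Z/Z_0)\le\ln\langle w\rangle_0+\langle\delta H\rangle.$$
This gives uniform integrability, because $\mathbb E_zw^2$ is bounded. By the tilting principle, along a subsequence,
$$F(t)-F_0(t)\to\lim_\kappa\Psi(\theta^\kappa;w).$$
The same holds, at the same $t$ and with the same $\theta^\kappa$, for any other weight $w'$ of these kinds.

Now suppose a finite list of weights $w'$ and numbers $c(w')$ has the following property: for every $\theta$ with $\bar\theta\le C/\delta$, some $w'$ in the list satisfies $\Psi(\theta;w)\le\Psi(\theta;w')+c(w')$. Then some replacement $w\to w'$ satisfies
$$\hat F\le\hat F'+c(w')+o(1).$$
The error is uniform over all the systems considered, since the argument applies to any sequence of them.

**Step 2: removing the channels.** Fix $\epsilon>0$. Take $\Lambda$ large, and a fine finite net of $\mathcal P$. By Lemma 7 and Step 1, we can replace the blocks one at a time by field rows with $p$ in the net. A block of edge $e$ costs at most
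$$b\{E_{\beta_e}[q_e]+(p|q_e)+\epsilon\}+o(1).$$

**Step 3: equalizing the fields.** Let $\bar p_j$ be the mean of the paths chosen at end $j$. Round their frequencies to multiples of $1/D$. By (8), this costs at most $\epsilon N$ when $D$ is large.

Split the rows into groups of $D$ with these frequencies. By the concavity of (5) and Step 1, we can replace each group by rows $w^\Lambda_{\bar p_j}$, at cost $C\epsilon$ per row.

**Step 4: filling the reservoirs.** Remove the perturbation, at cost $o(N)$, and remove the cutoff $\Lambda$, which raises $F$. Then give each reservoir row the weight $w_{s\bar p_j}$, as $s$ goes from 0 to 1. Its contribution to $\partial_sF$ is
$$\tfrac12\mathbb E\Big\langle\xi^2\!\int\!\bar p_j-\bar p_{j,\alpha\wedge\alpha'}\,\xi\xi'\Big\rangle-\tfrac12\int\bar p_j\ \ge\ -\tfrac12\beta^2.$$
Here we used $2\xi\xi'\le\xi^2+\xi'^2$, and the independence of $\alpha\wedge\alpha'$ from the marks of one replica.

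Every row now carries $w_{\bar p_j}$. By rotation invariance, the resulting free energy is $NA^{(N)}[\bar p]$. The upper limit in Proposition 8 is therefore at most
$$\max_p\Big\{\sum_kA_k[\nu_k,p]+\sum_jd_j(p_j|q_j)\Big\}+\sum_ed_eE_{\beta_e}[q_e]+C(\epsilon+\delta+b^{-1/2}).$$
Let the errors vanish and minimize over $\zeta$ and $q$. ∎

## E Lower bound in Proposition 8

We follow the scheme of Aizenman, Sims and Starr (2003). Fix a multiple $n$ of the denominator of $\nu$. Restrict the configurations to $(\Sigma_n)^{N/n}\subset\Sigma_N$, which makes the blocks of $n$ sites exchangeable.

For a final size $M$, let $N$ range over $[\epsilon M,M]$, with $\varrho=M^{2/3}$ and $L=\lfloor M^{5/6}\rfloor$. Let $\mathsf S_N$ be the system in which each $x_j$ is padded with $L$ zeros and $O_e$ is Haar in dimension $d_eN+L$.

Padding can only lower the unperturbed free energy. Indeed, the active corner of $O_e$ is a bi-invariant contraction. Its singular values are the means of independent random signs, so Jensen's inequality applies.

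The reservoirs $\eta_{e1},\eta_{e2}$ are the padded coordinates of $O_ex_{e1}$ and $O_e^\top x_{e2}$. We perturb using these and the vectors $x_j/\sqrt{d_jM}$. It suffices to show that
$$\liminf\ n^{-1}\big(\hat F(\mathsf S_{N+n})-\hat F(\mathsf S_N)\big)\ge P_n,\tag9$$
where $P_n$ is (3) with $A^{(n)}$ in place of $\sum_kA_k$. We then sum over $N$, and let $\epsilon\to0$ and $n\to\infty$. Below, all systems are evaluated at a maximizer $t$ for $\mathsf S_N$.

**Step 1: a common base.** Let $\mathsf S_0$ be $\mathsf S_{N+n}$ with its last $n$ sites turned into padding. On one edge, separate the $dn$ coordinates of these sites:
$$O'=\begin{pmatrix}O_0&B_2\\B_1^\top&D\end{pmatrix},\qquad\xi_i=B_i^\top x_i.$$
The $\xi_i$ are reservoir coordinates of $\mathsf S_0$, and $D\to0$ in probability. We discard the exponentially unlikely event $\|D\|>1/2$.

As in Neretin (2002), put
$$O=O_0+B_2(I-D)^{-1}B_1^\top.$$
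This matrix is orthogonal, since $O'(x,w)=(Ox,w)$ for $w=(I-D)^{-1}B_1^\top x$. By invariance it is Haar, and given $O$ the law of $B_1$ is rotation invariant. Also $OB_1=B_2(I-D)^{-1}(I-D^\top)$. We use $O$ to realize $\mathsf S_N$.

Let $x_j'$ be the features of the new sites. Up to the perturbation and a vanishing term $\beta x_2'\cdot Dx_1'$, both systems are tilts of $\mathsf S_0$:
$$\mathsf S_N:\ \prod_ee^{\beta\xi_2^\top(I-D)^{-1}\xi_1},\qquad\qquad\mathsf S_{N+n}:\ \int_{\Sigma_n}\prod_ee^{\beta(\xi_2\cdot x_1'+\xi_1\cdot x'_2)}d\mu.\tag{10}$$
Under $\mathsf S_N$, the $\xi_i$ are asymptotically uniform projections of the $x_i$, independent of the Gibbs measure. Under $\mathsf S_{N+n}$, they have bounded second moments, by exchangeability of the blocks.

For $\mathsf S_{N+n}$ we apply (7) with the $\Xi$ of Appendix C.3, plus a constant. For $\mathsf S_N$ the reservoir $\eta_1$ is also shifted by $\tilde B_2(I-D)^{-1}\xi_1$, where $\tilde B_2$ consists of the padded rows of $B_2$. We therefore add $C|\tilde B_2^\top\eta_1|^2/(1+|\eta_1|^2/L)$ to $\Xi$, and likewise for the other end. This term has bounded mean under $\mathsf S_0$ by invariance of the reservoirs, and under $\mathsf S_N$ by invariance of $B_1$.

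So the changes of perturbation vanish in $L^1$. Jensen's inequality now gives
$$|F(\mathsf S_N)-F(\mathsf S_0)|\le CM/L=o(\varrho),$$
uniformly in $t$. Hence Lemma 9 applies to $\mathsf S_0$.

**Step 2: the cavity fields are subcritical.** First, $|\eta_j|^2/L$ has a finite limit under $\mathsf S_0$. Otherwise every bounded set of values of $\xi$ would have vanishing mass. By rotation invariance, the first tilt in (10) has a normalization bounded below, with probability bounded below. On that event, bounded sets would also have vanishing mass under $\mathsf S_N$. This contradicts tightness.

Let $\theta_j,\bar\theta_j$ be the limits for the overlaps $\eta_j\cdot\eta_j'/L$. Choose approximants
$$\theta^\kappa_j=\kappa^{-1}\lfloor\kappa\theta_j\rfloor\mathbf 1_{[1/\kappa,1]},\qquad\bar\theta_j^\kappa=\bar\theta_j+1/\kappa.$$

We claim that $\beta<\beta_c$ on each edge, where $\beta_c^{-2}=\prod_i(\bar\theta_i-\int\theta_i)$. For $s\in[0,1]$, raise the first tilt in (10) to the power $s$. Since $w^s\le1+w$, the $\xi$ are tight under these measures, uniformly in $s$.

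As long as $s\beta<\beta_c$ on all edges, the tilting principle identifies their limit law with that of the tilted approximants. By Appendix B.1, this law is Gaussian, and its variance diverges when $s\beta\uparrow\beta_c$ on some edge. This proves the claim. In particular, Lemma 6 applies for large $\kappa$.

**Step 3: the increment.** Put $p^\kappa_{e1}=\beta_e^2\theta^\kappa_{e2}$ and $p^\kappa_{e2}=\beta_e^2\theta_{e1}^\kappa$. By Jensen's inequality under $\mathsf S_N$, the negative part of $\ln(Z_{N+n}/Z_N)$ is uniformly integrable. Fatou's lemma and the tilting principle bound the left side of (9) from below by
$$\lim_\kappa\Big\{A^{(n)}[p^\kappa]+\sum_ed_e\Big(\frac{\beta_e^2}2(\bar\theta^\kappa_{e1}+\bar\theta^\kappa_{e2})-\Psi(\theta_e^\kappa;e^{\beta_e\xi_1\xi_2})\Big)\Big\}.\tag{11}$$

**Step 4: consistency of the overlaps.** In the approximants, let $q_j^\kappa$ be the overlap of $\xi_j$ under the first tilt. Its self-overlap tends to 1, the variance of $\xi_j$ under $\mathsf S_N$. Let $\tilde q^\kappa_j$ be the overlap of the new sites under the second tilt, so that
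$$\nabla_{p_j}A^{(n)}[p^\kappa]=-d_j\tilde q_j^\kappa.$$
Pass to $L^1$ limits $q_j$ and $\tilde q_j$.

Let $R_j$ be the normalized overlap of $x_j$ between two replicas. Let $f$ be a bounded continuous function of the reservoir overlaps.

* Under $\mathsf S_N$, the $\xi_j$ are random projections. Hence $\mathbb E\langle R_jf\rangle\to\int q_jf(\theta)$.
* Under $\mathsf S_{N+n}$, the blocks are exchangeable. Hence $\mathbb E\langle R_jf\rangle\to\int\tilde q_jf(\theta)$.

By Lemma 9, in the approximants $R_j$ and the reservoir overlaps are all functions of $\alpha\wedge\alpha'$. Neither tilt changes its law. So the two limits agree.

Both $q_j$ and $\tilde q_j$ are constant on each interval where all the $\theta_i$ are constant, since no field varies there. They are therefore functions of $\theta$. As $f$ is arbitrary, $q_j=\tilde q_j$ almost everywhere.

The potential $E_\beta$ is Lipschitz in $\beta$, and in $q$ by Lemma 5. So Lemma 6 turns (11) into
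$$\lim_\kappa\Big\{A^{(n)}[p^\kappa]+\sum_jd_j(p_j^\kappa|\tilde q_j^\kappa)+\sum_ed_eE_{\beta_e}[\tilde q_e^\kappa]\Big\}.$$
The point $p^\kappa$ is critical for $p\mapsto A^{(n)}[p]+\sum_jd_j(p_j|\tilde q^\kappa_j)$. By Proposition 2, it is a global maximum. The limit is therefore at least $P_n$, which proves (9). ∎

## F Proof of Theorem 1 and Corollary 3

**The teacher.** Take finite alphabets and a rational type. Write $x_j=m_jx_j^{(0)}+\sqrt{\tau_j}\,\bar x_j$, where $\bar x_j\perp x_j^{(0)}$. Then
$$-\frac{|x_{e2}-O_ex_{e1}|^2}{2\Delta_e}=-d_eN\,\frac{\tau_{e1}+\tau_{e2}+(m_{e1}-m_{e2})^2}{2\Delta_e}+\beta_e\,\bar x_{e2}\cdot O_e\bar x_{e1}.$$
By (A3), $O_e$ is Haar between the hyperplanes orthogonal to the teacher's vectors.

Compare it with an unconditioned matrix through the construction of Appendix E, Step 1, with one coordinate removed. The corner $O_0$ has smaller free energy, being a bi-invariant contraction. By Jensen's inequality the loss is $O(1)$. Proposition 8 and concentration thus give the expression in braces in (2), for this type.

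Changing a fraction $\epsilon$ of the spins or data changes the energy by $O(\sqrt\epsilon N)$. When the data change, a rotation of small operator norm restores (A3). The restricted free entropies and the formula are therefore uniformly continuous in the type. There are polynomially many types, so a finite net gives Theorem 1 for finite alphabets.

**General alphabets.** Approximate $U_k,\phi_j,\psi_j$ by functions that are constant on the cells of finite product partitions, with $\lambda_k$-null boundaries. By (A1), we can make
$$\int\sup_\sigma\big(|U-U'|+|\phi-\phi'|^2+|\psi-\psi'|^2\big)\,d\lambda_k$$
arbitrarily small. By (A2), $N^{-1}\ln Z_N$ then changes little.

So does (2), uniformly in $\nu$ and $u$. To see this, write $p=\beta_e^2p'$ with $p'\le1$, and use Gaussian interpolation on the features $\beta_e\bar\phi_j$.

For step functions, (2) equals the finite-alphabet formula. Indeed, restricting $u$ to step functions bounds $A_k$ by its value at the induced finite type. Equality holds when $\nu_k$ has constant density on each cell with respect to $\mu_k\otimes\lambda_k$, because averaging $u$ over the cells lowers the convex objective. This proves Theorem 1. ∎

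**Proof of Corollary 3.** Let $Z_{\Delta',\Lambda}$ be the partition function of the enlarged graph. Integrating $w$ over all of $\mathbb R^{dN}$ gives
$$\ln Z_{\Delta',\Lambda}\le\ln Z_N+C\Delta'N.$$
For the converse, let $\ell$ be the distance from $Ux_1$ to the cube $[1-\Lambda,\Lambda-1]^{dN}$. Take $w$ to be the nearest point of the cube, plus $\mathcal N(0,\Delta')$ noise conditioned to $[-1,1]$ in each coordinate. Jensen's inequality gives
$$\ln Z_{\Delta',\Lambda}\ge\ln Z_N-o_{\Delta'}(1)N-\frac{\langle\ell^2\rangle}{2\Delta'}-C\sqrt{N\langle\ell^2\rangle}.$$

At an arbitrarily small cost per site, independent of $\Lambda$, we may take the Gibbs average in a rounded model. Round $S$ to finitely many values, each of positive frequency. Set the teacher's vector to zero on classes where its normalized norm vanishes, and restore (A3) by small rotations.

The law of the rounded model is invariant under rotations within each class that fix the teacher's vector. These rotations leave $W$, and hence the Gibbs measure, unchanged. On each class, $Ux_1$ is therefore a bounded multiple of the teacher's vector plus a uniformly rotated vector. Its coordinates are uniformly square integrable, by (A2).

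Hence $\langle\ell^2\rangle/N\to0$ in probability, as $N\to\infty$ and then $\Lambda\to\infty$. Letting $\Delta'\to0$ completes the proof. ∎
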